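# Sharp thresholds for pairs and multiplets of solutions in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distances between solutions of a random constraint satisfaction problem bear on both its clustering and its algorithmic hardness. We study sets of $y$ solutions at pairwise Hamming distance $xN$, $x\le 1/2$, in the symmetric binary perceptron of margin $K$. For all $y$, $x$ and $K$ we find the exact density up to which the number of such sets agrees with its expectation to exponential order. This density is a high-probability lower bound on the existence threshold, is never below the second moment bound of Baldassi, Della Vecchia, Lucibello and Zecchina, and decides when the first moment bound is tight. For every $y$ we deduce tightness at small $x$, as those authors conjectured, as well as near $x=1/2$, and at all $x$ when $K$ is large. For pairs at small $K$ the first moment bound can be far from tight. There we compute the true threshold and the exact density at which an overlap gap opens.

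## I. Introduction

The symmetric binary perceptron asks for a vector in $\{\pm1\}^N$ whose scalar products with $\alpha N$ random patterns all lie in $[-K,K]$. It was introduced in ref. [2]. Its capacity $\alpha_c(K)$ equals the first moment bound, and its typical solutions are isolated [3–6]. Rare solutions nevertheless form large clusters [7, 8], while the absence of groups of solutions at certain distances obstructs stable algorithms [9]. One would therefore like to know at which densities there are $y$ solutions at pairwise distance $xN$.

Baldassi, Della Vecchia, Lucibello and Zecchina [1] posed this question. For pairs, they proved absence above a first moment bound $\alpha_{UB}$, and existence with positive probability below a second moment bound $\alpha_{LB}$. The latter is a non-convex optimization in five variables, which they evaluated numerically at $K=1$. For $y>2$ their lower bounds are heuristic, and they conjectured that $\alpha_{UB}$ is tight at small $x$.

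Rigorous upper bounds for larger groups were later obtained by first moment arguments [9]. Malatesta and Perrupato [10] used the replica method to predict where the annealed count fails. They assume that the overlap between members of two different groups does not depend on which members are chosen, which corresponds to $b=0$ in our notation below. The variational formula of ref. [11] concerns a single weight vector at positive temperature. We know of no earlier proof of the threshold at a distance $0<x<1/2$ for $y\ge3$.

We prove three results.

- **Theorem 1** locates, for all parameters, the density $\alpha_{\rm cond}$ at which the annealed count fails. It is an infimum over two variables, whatever the value of $y$.
- **Theorem 2** gives the sharp threshold for pairs at small $K$. At distances of order $K^2$ it is of order $K^2\ln(1/K)$, whereas $\alpha_{UB}$ is of order $1/\ln(1/K)$.
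- **Theorem 3** proves the conjectured tightness of $\alpha_{UB}$ for every $y$ and $K$, and extends it to two further regimes.

None of the proofs uses numerical optimization. We do not determine the threshold at every point where $\alpha_{UB}$ fails.

Several ideas are borrowed. The link between condensation and inference in a planted model is that of ref. [12]. Proposition 1 is a form of the replica-symmetric formula for generalized linear and multi-index models [13, 14]. We prove the form we need by the Hamilton–Jacobi comparison method [15], with overlap concentration induced by Gaussian side information [16]. The reweighting of solutions follows ref. [17]. Our correction of approximate solutions combines fresh coordinates, linear programming and partial coloring, in the spirit of the algorithms of ref. [18].

Section II defines the model and proves the general criterion. Section III treats pairs and sec. IV treats multiplets. The technical proofs are in the appendices.

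## II. Replicated systems in the symmetric binary perceptron

### A. Model definition

Let $\xi^1,\dots,\xi^M\in\mathbb R^N$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $M/N\to\alpha$. A vector $\mathbf w\in\{\pm1\}^N$ is a *solution* if $|\mathbf w\cdot\xi^\mu|\le K$ for all $\mu$. Fix $y\ge2$, $x\in(0,1/2]$ and integers $d_N=Nx+O(1)$. Let $\mathcal Z_y$ count the ordered $y$-tuples of solutions with all pairwise distances equal to $d_N$.

For $y\ge3$ we take $d_N$ even, which is necessary because every triangle in the cube has even perimeter. For $y=2$, flipping one solution exchanges $x$ and $1-x$. A density is the *sharp threshold* if, with high probability (w.h.p.), $\mathcal Z_y>0$ at every smaller density and $\mathcal Z_y=0$ at every larger one.

We write a tuple as an $N\times y$ matrix $\mathbf W$ and call the empirical law of its rows its *type*. Let $\Sigma$ be the $y\times y$ matrix with unit diagonal and off-diagonal entries $1-2x$. Let $\pi$ be the law of maximal entropy on $\{\pm1\}^y$ with second moment matrix $\Sigma$, and let $S$ be its entropy. This law is unique, hence invariant under permutations and under the global flip. It has full support, because i.i.d. signs of mean $\sqrt{1-2x}$ give a competitor with full support.

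Let $\gamma$ be the standard Gaussian measure on $\mathbb R^y$, and put
$$B=\{z:\Sigma^{1/2}z\in[-K,K]^y\},\qquad f=\gamma(B).$$
Summing over types gives the first moment bound of ref. [1]:
$$\mathbb E\mathcal Z_y\le e^{N(S+\alpha\ln f)+o(N)},\qquad \alpha_{UB}=\frac{S}{-\ln f}.\tag{1}$$
The definitions in this section also make sense for $y=1$, where $\Sigma=1$ and $\alpha_{UB}=\alpha_c$. We mark that case by a subscript $1$. Throughout, $H_2$ is the binary entropy, and the constants $c,C>0$ may change from line to line.

### B. Entropic and energetic terms

Let $\Pi$ be the projection of $\mathbb R^y$ onto the all-ones direction. The matrices commuting with all permutations have the form $a\Pi+b(I-\Pi)$, which we abbreviate to $(a,b)$. Unless stated otherwise, $Q=(a,b)\in[0,1]^2$ and $h\in[0,\infty)^2$ are such matrices, and $Z,Z'\sim\gamma$ are independent. We measure the distance from $Q$ to $I$ by
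$$\sigma^2=\tfrac1y\operatorname{tr}\Sigma(I-Q)=(1-a)(1-x')+(1-b)x',\qquad x'=2x(y-1)/y.$$

Let $\omega\sim\pi$, $X=\Sigma^{-1/2}\omega$ and $Y_h=h^{1/2}X+Z$. The relative entropy of the law of $Y_h$ with respect to $\gamma$ is
$$\psi(h)=\tfrac12\operatorname{tr}h-S+H(\omega\mid Y_h).$$
The *entropic term* is its Legendre transform,
$$J(Q)=\sup_h\big\{\tfrac12\operatorname{tr}hQ-\psi(h)\big\}=S-\inf_h\big\{H(\omega\mid Y_h)+\tfrac12\operatorname{tr}h(I-Q)\big\}.\tag{2}$$
Let $m$ and $\mathsf C$ be the mean and covariance of $X$ given $Y_h$. The standard channel identities [20] read
$$\nabla\psi=\tfrac12\mathbb E\,mm^T,\qquad\nabla^2\psi[A,A]=\tfrac12\mathbb E\operatorname{tr}(A\mathsf CA\mathsf C).$$
Thus $\psi$ is nondecreasing and convex, with bounded Hessian. The function $J$ is nondecreasing, with $J(0)=0$ and $J(I)=S$.

A *profile* is an even, permutation-invariant probability density $g$ with respect to $\gamma$. With $\ell(t)=t\ln t-t+1$, set
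$$g_Q(z)=\mathbb E\,g\big(Q^{1/2}z+(I-Q)^{1/2}Z'\big),\qquad \Psi_g(Q)=\mathbb E\,\ell(g_Q(Z)),\qquad \Gamma_g(Q)=\mathbb E\,g_Q(Z)^2.$$
We call $\Psi_g$ the *energetic term* and put $D(g)=\Psi_g(I)$. By Jensen's inequality, $\Psi_g(Q)$ is nondecreasing in $Q$ and convex in $g$. Since $\ell(t)\le(t-1)^2$, we have $\Psi_g\le\Gamma_g-1$. For $g\in L^2(\gamma)$ the Hermite expansion gives
$$\Gamma_g(a,b)=1+\sum_{j+k\ge2,\ k\ne1}c_{jk}\,a^jb^k,\qquad c_{jk}\ge0.\tag{3}$$
Terms with $k=1$ are absent because no nonzero linear form on $\ker\Pi$ is permutation invariant. We drop the subscript $g$ for the uniform profile $g^B=\mathbf 1_B/f$, which has $D(g^B)=-\ln f$.

The next three lemmas are proved in Appendix C.

**Lemma 1.** *With constants depending only on $y$, and for all $t\ge0$,*
$$J(a,0)\ge ca^2,\qquad J(0,b)\ge\tfrac12xtb-y^2x^2(\cosh t-1),\qquad S-J(Q)\le C\sigma^2\ln(e/\sigma).$$
*In particular $J(0,b)\ge\chi(x)\,xb^2$, where $\chi\ge c$ and $\chi(x)\to\infty$ as $x\to0$.*

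**Lemma 2.** *(a) For each $\epsilon>0$ there is $C_\epsilon$ such that $\ell(t')\le(1+\epsilon)\ell(t)+C_\epsilon(t'-t)^2$ for all $t,t'\ge0$. Consequently $\Psi_g(Q)$ is jointly continuous in $g\in L^2(\gamma)$ and $Q$.*

*(b) The function $\Psi$ of the uniform profile is convex.*

*(c) Write $I-\mathbb E[g(Z)ZZ^T]=(\lambda_\parallel,\lambda_\perp)$. As $Q\to0$,*
$$4\Psi_g(Q)=\lambda_\parallel^2a^2+(y-1)\lambda_\perp^2b^2+o(\|Q\|^2),\qquad 4J(Q)=a^2+(y-1)b^2+o(\|Q\|^2).$$
*The first expansion is uniform for bounded $\|g\|_2$. The second is uniform for $x$ bounded away from $0$, and uniform in all $x$ if $b=0$.*

**Lemma 3.** *Let $g$ be a profile supported in $B$ with $D(g)<\infty$. Draw $Z^*$ from $g\gamma$, and put $\tilde Z=QZ^*+(I-Q^2)^{1/2}Z'$ and $\Delta=-\ln\mathbb P(\tilde Z\in B)$. Then*
$$D(g)-\Psi_g(Q)\ge\Delta\ge\ln(\sigma/K).$$
*If $g=g^B$ and $K\ge K_{\min}>0$, then also $\Delta\ge c(y,K_{\min})\,\sigma D(g)$.*

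### C. The planted system

Choose a permutation-invariant type $\pi_N=\pi+O(1/N)$, with second moment matrix $\Sigma_N$. Let $\mathcal T$ be the set of matrices $\mathbf X=\mathbf W\Sigma_N^{-1/2}$ with $\mathbf W$ of type $\pi_N$. Then $|\mathcal T|=e^{NS+o(N)}$, and $\mathbf X^T\xi^\mu\sim\gamma$ for each $\mathbf X\in\mathcal T$. Define
$$\Lambda=\frac1{|\mathcal T|}\sum_{\mathbf X\in\mathcal T}\prod_{\mu\le M}g(\mathbf X^T\xi^\mu),\qquad d\mathbb P^*=\Lambda\,d\mathbb P,\qquad F_N=\frac1N\mathbb E^*\ln\Lambda\ge0.$$
To sample from $\mathbb P^*$, draw $\mathbf X^*$ uniformly from $\mathcal T$, and then draw independent patterns with density $g(\mathbf X^{*T}\xi)$ relative to their original law.

**Proposition 1** (proof in Appendix A). *Let $g$ be a profile bounded above and away from zero.*

*(i) If $\alpha_0\Psi_g\le J$ on $[0,1]^2$ for some $\alpha_0>\alpha$, then $F_N\to0$.*

*(ii) If $\Psi_0\le\Psi_g$ is continuous, convex and nondecreasing on $[0,1]^2$, then $\liminf F_N\ge\sup(\alpha\Psi_0-J)$.*

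### D. Where the annealed count is correct

Part (i) produces approximate solutions. In Appendix B we correct them, at the exact distances, and obtain the following.

**Lower Bound.** *Let $g$ be a profile supported in $B$, and suppose that $\alpha_0\Psi_g\le J$ on $[0,1]^2$. For every $\alpha<\alpha_0$ we have $S-\alpha D(g)>0$, and for every $\epsilon>0$, w.h.p.,*
$$\tfrac1N\ln\mathcal Z_y\ge S-\alpha D(g)-\epsilon.$$

For the uniform profile, the best choice of $\alpha_0$ is
$$\alpha_{\rm cond}=\inf_{(a,b)\in[0,1]^2\setminus\{0\}}\frac{J(a,b)}{\Psi(a,b)}.\tag{4}$$
It is positive by Lemma 1 and eq. (3). Taking $Q=I$ shows that it is at most $\alpha_{UB}$. Part (ii) gives a converse.

**Upper Bound.** *For each $\alpha_1>\alpha_{\rm cond}$ there is $c>0$ such that, for every $\alpha\ge\alpha_1$ and all large $N$,*
$$\mathbb P\big(\mathcal Z_y>e^{N(S+\alpha\ln f-c)}\big)\le e^{-cN}.$$

*Proof.* Put $4\kappa=\sup(\alpha_1\Psi-J)>0$. Build $\Lambda$ from $g=(1-\epsilon)g^B+\epsilon$ and the first $\min(M,\lfloor\alpha_1N\rfloor)$ patterns. Since $\Psi_g\ge\Psi-o_\epsilon(1)$, Lemma 2(b) and Proposition 1(ii) give $F_N\ge3\kappa$ for small $\epsilon$ and large $N$. The event $\mathcal E=\{\Lambda\le e^{\kappa N}\}$ has probability at least $1-e^{-\kappa N}$, by Markov's inequality.

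Let $\mathbf W$ have the prescribed distances and a type within $\eta$ of $\pi$. It differs in $O(\eta N)$ rows from a matrix of type $\pi_N$, which defines some $\mathbf X^*\in\mathcal T$. Condition on all columns of $\mathbf W$ being solutions. The patterns stay independent. For small $\eta$, each has a law within total variation distance $2\epsilon$ of its planted law given $\mathbf X^*$, because $\mathbf W^T\xi$ and $\Sigma^{1/2}\mathbf X^{*T}\xi$ are $O(\sqrt\eta)$ apart in $L^2$.

Changing one pattern changes $\ln\Lambda$ by at most $\ln(1/(f\epsilon))$. By symmetry, the planted mean of $\ln\Lambda$ does not depend on $\mathbf X^*$. Since $\epsilon\ln(1/\epsilon)\to0$, a coupling shows that the conditional mean of $\ln\Lambda$ is at least $2\kappa N$ for small $\epsilon$. McDiarmid's inequality then bounds the conditional probability of $\mathcal E$ by $e^{-c'N}$.

The remaining matrices with the prescribed distances number at most $e^{N(S-c')}$, after decreasing $c'$, because $\pi$ is the unique maximizer of the entropy. Hence $\mathbb E[\mathcal Z_y\mathbf 1_{\mathcal E}]\le e^{N(S+\alpha\ln f-c')+o(N)}$, with $c'$ independent of $\alpha$. Markov's inequality concludes. ∎

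**Theorem 1.** *Let $y\ge2$, $0<x\le1/2$ and $K>0$.*

1. *If $\alpha<\alpha_{\rm cond}$, then $\frac1N\ln\mathcal Z_y\to S+\alpha\ln f>0$ in probability.*
2. *If $\alpha>\alpha_{\rm cond}$, then w.h.p. $\frac1N\ln\mathcal Z_y\le S+\alpha\ln f-c$ for some $c>0$.*
3. *The bound $\alpha_{UB}$ is the sharp threshold if and only if $\alpha_{\rm cond}=\alpha_{UB}$.*
4. *For $y=2$, the second moment bound of ref. [1] satisfies $\alpha_{LB}\le\alpha_{\rm cond}$.*

*Proof.* Items 1 and 2 combine the two bounds with eq. (1), and item 1 gives one direction of item 3. Conversely, suppose $\alpha_{\rm cond}<\alpha_1<\alpha_{UB}$. The Upper Bound gives $\mathcal Z_y=0$ w.h.p. once $\alpha\ge\alpha_1$ and $S+\alpha\ln f<c$, which happens strictly below $\alpha_{UB}$.

For $\alpha<\alpha_{LB}$, ref. [1] gives $\mathbb E\mathcal Z_2^2\le e^{o(N)}(\mathbb E\mathcal Z_2)^2$, with equality in the estimate (1). By the Paley–Zygmund inequality, $\mathbb P(\mathcal Z_2\ge\mathbb E\mathcal Z_2/2)\ge e^{-o(N)}$. The Upper Bound excludes this when $\alpha>\alpha_{\rm cond}$. ∎

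## III. Pairs of solutions ($y=2$): the threshold at small margin

Write a pair as $\mathbf u\pm\mathbf v$, where $\mathbf u,\mathbf v\in\{0,\pm1\}^N$ have complementary supports. The fields $\mathbf u\cdot\xi$ and $\mathbf v\cdot\xi$ are independent, with limits $U\sim\mathcal N(0,1-x)$ and $V\sim\mathcal N(0,x)$. The constraint reads $|U|+|V|\le K$. The entropies of the pair, of $\mathbf u$ and of $\mathbf v$ are
$$S=H_2(x)+\ln2,\qquad S_U=H_2(x)+(1-x)\ln2,\qquad S_V=H_2(x)+x\ln2.$$

### A. Upper bound: counting differences first

Let $p(v)=\mathbb P(|U|\le K-|v|)$. For $0\le\theta\le1$, let $\zeta(\theta)=\mathbb E[p(V)^\theta\,\mathbf 1(|V|<K)]$.

Fix $\mathbf v$ and condition on its fields $V_\mu$. If some $|V_\mu|\ge K$, then almost surely no $\mathbf u$ completes it to a pair of solutions. Otherwise, the probability that one does is at most
$$\min\Big\{1,\ 2^{N-d_N}\prod_\mu p(V_\mu)\Big\}\le\Big(2^{N-d_N}\prod_\mu p(V_\mu)\Big)^\theta,$$
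where $p$ is evaluated at $x=d_N/N$. This is Gallager's device [19]. We now average over the fields and sum over the $e^{NS_V+o(N)}$ choices of $\mathbf v$.

**Upper Bound for pairs.** *For every $K$ and $x$, w.h.p. $\mathcal Z_2=0$ when $\alpha$ exceeds*
$$\alpha_\star(x,K)=\min_{0\le\theta\le1}\frac{(1-\theta)S_V+\theta S}{-\ln\zeta(\theta)}.\tag{5}$$

The choice $\theta=1$ gives $\alpha_{UB}$. The choice $\theta=0$ gives
$$\alpha_V(x,K)=\frac{S_V}{-\ln\mathbb P(|V|<K)}.$$

### B. Lower bound: reweighting the pairs

Let $K\le1/2$ and $L=\ln(1/K)$. We use the profile
$$g^\theta=\zeta(\theta)^{-1}\,p(V)^{\theta-1}\,\mathbf 1(|U|+|V|<K).$$
It tilts the law of $V$ by $p(V)^\theta\mathbf 1(|V|<K)$, and then conditions $U$ on $|U|<K-|V|$. Write $\Psi^\theta$ for its energetic term, $D=\Psi^\theta(1,1)$ and $D_V=\Psi^\theta(0,1)$. Uniformly in $\theta$ and $x$,
$$(1-\theta)D_V+\theta D=-\ln\zeta(\theta),\qquad D-D_V=L+O(1),\qquad D_V=-\ln\mathbb P(|V|<K)+O(1).\tag{6}$$
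The identity follows from the definitions, which also show that $D-D_V$ is the tilted mean of $-\ln p(V)$. The two estimates hold because $p(v)\asymp K-|v|$, while the density of $|V|$ is nonincreasing both before and after tilting. In particular $D\le2L+O(1)$.

**Lemma 4.** *For $g^\theta$, the quantity $\Delta$ of Lemma 3 is at least $c\sigma D$, with $c$ absolute. The same holds for $y=1$, $g=g^B$ and $K\le1/2$.*

*Proof.* Put $\sigma_U^2=(1-a)(1-x)$ and $\sigma_V^2=(1-b)x$, so that $\sigma^2=\sigma_U^2+\sigma_V^2$. The fields of $\tilde Z$ are $aU$ and $bV$ plus independent Gaussian noises, of standard deviations at least $\sigma_U$ and $\sigma_V$.

Under the profile, with probability at least $c\min(1,\sigma/K)$, we have $|V|\le\sqrt x$ and $|U|+|V|\ge K-\sigma$. On this event $(1-a)|U|\le\sigma_U$ and $(1-b)|V|\le\sigma_V$. With probability at least $c$, the noises push outward by at least $3\sigma_U$ and $3\sigma_V$, and then $\tilde Z\notin B$. Together with $\Delta\ge\ln(\sigma/K)$, this gives
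$$\Delta\ge c\ln(1+\sigma/K)\ge c\sigma\ln(1+1/K)\ge c'\sigma D.$$
For $y=1$, omit $V$. ∎

**Proposition 2.** *For each sufficiently small $x_1>0$ there is $K_0>0$ with the following property. Let $K\le K_0$, and suppose that $\theta=0$ or $x\ge x_1$. Then*
$$\alpha_\theta\Psi^\theta\le J\ \text{ on }[0,1]^2,\qquad\text{where }\ \alpha_\theta=\min\{S_V/D_V,\ S/D\}.$$

*Proof.* Lemmas 3 and 4 give $\alpha_\theta\Psi^\theta\le S(1-c\sigma)$. By Lemma 1, this is at most $J$ when $\sigma\le\sigma_0$, for an absolute constant $\sigma_0>0$.

Suppose that $\sigma\ge\sigma_0$ and $a\ge1-\delta$. Lemma 3 gives $D-\Psi^\theta\ge L-O(1)$, so $\alpha_\theta\Psi^\theta\le S/2+O(1/L)$. On the other hand, $J\ge S_U-C\delta\ln(e/\delta)$ by eq. (C1) in Appendix C. Since $H_2(x)\ge2x\ln2$, we have $S_U\ge S/2+\frac12\ln2$. A small absolute $\delta$ therefore settles this case.

Suppose finally that $a\le1-\delta$. Every one-dimensional profile supported in $[-1,1]$ satisfies
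$$\Psi_g(a)\le\Gamma_g(a)-1\le C_\delta a^2.\tag{7}$$
Indeed, the Mehler kernel of correlation $1-\delta$ is bounded on $[-1,1]^2$, which bounds $\Gamma_g(1-\delta)$, and $\Gamma_g-1$ is a series in $a^2$ with nonnegative coefficients. Apply this to $U/\sqrt{1-x}$ given $V$. The chain rule and the convexity of relative entropy yield
$$\Psi^\theta(a,b)\le\Psi^\theta(0,b)+C_\delta a^2.$$

For the entropic term, write $h=(t,t')$. Revealing $\omega_1-\omega_2$ can only increase $2\partial_t\psi=\mathbb E|\Pi m|^2$. At most a uniform sign then remains unknown, observed at signal-to-noise ratio $t/(1-x)$. Hence $2\partial_t\psi\le t/(1-x)\le2t$. It follows that $\psi(t,t')\le\psi(0,t')+t^2/2$, and so $J(a,b)\ge J(0,b)+a^2/8$.

Since $\alpha_\theta\le C/L$, it only remains to prove
$$\alpha_\theta\Psi^\theta(0,b)\le J(0,b)\qquad(0\le b\le1).\tag{8}$$
This is done in Appendix D. ∎

**Theorem 2.** *There is $K_0>0$ such that, for all $K\le K_0$ and $K^2/\ln(1/K)\le x\le1/2$, the sharp threshold for pairs is $\alpha_\star(x,K)$.*

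*Proof.* By eq. (6), the ratio in eq. (5) is
$$\frac{(1-\theta)S_V+\theta S}{(1-\theta)D_V+\theta D}.$$
Choose $\theta=0$ if $S_V/D_V\le S/D$ there. Otherwise choose $\theta=1$ if $S_V/D_V\ge S/D$ there. If neither holds, continuity gives a $\theta$ at which the two ratios are equal. In every case the displayed ratio equals $\alpha_\theta$. The lower and upper bounds therefore meet whenever Proposition 2 applies.

It remains to check that $\theta=0$ is chosen when $x\le x_1$. This means that $S_V(D-D_V)\le(1-x)D_V\ln2$ at $\theta=0$. If $K\le x\le x_1$, then $D_V\ge L/2$, which suffices for small $x_1$. If $K^2/L\le x\le K$, then $D_V\ge\mathbb P(|V|\ge\sqrt{xL})\ge K^{2/3}$, while the left side is $O(KL^2)$. ∎

For fixed $x$ and $K\to0$, eq. (6) gives $\alpha_\star\sim\min\{S_V,S/2\}/L$, whereas $\alpha_{UB}\sim S/(2L)$. The first moment bound is thus off by a constant factor below the root $x\approx0.17$ of $H_2(x)=(1-2x)\ln2$.

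## IV. Multiplets of solutions: tightness of the first moment bound

### A. Three regimes

We start from the point $x=1/2$, where $\alpha_{UB}=\alpha_c$ and $\lambda_\parallel=\lambda_\perp=\lambda_1$.

**Lemma 5** (proof in Appendix E). *We have $\alpha_c\lambda_1^2<1$. If $y=1$, or if $x=1/2$, then $\alpha_c\Psi(Q)<J(Q)$ for all $Q\ne0,I$.*

**Theorem 3.** *For each $y\ge2$ there are $K_1(y)<\infty$ and, for each $K>0$, a number $x_0(y,K)>0$ such that $\alpha_{\rm cond}=\alpha_{UB}$ in each of the following cases:*

1. *$0<x\le x_0$;*
2. *$1/2-x_0\le x\le1/2$;*
3. *$K\ge K_1(y)$ and $0<x\le1/2$.*

*In these cases $\alpha_{UB}$ is the sharp threshold, and below it $\frac1N\ln\mathcal Z_y\to S+\alpha\ln f$ in probability.*

*Proof.* By Theorem 1 we must show that $\alpha_{UB}\Psi\le J$. Take $K_{\min}=\min(K,1)$. Lemma 3 gives $\alpha_{UB}\Psi\le S(1-c\sigma)$. Since $S\ge\ln 2$, Lemma 1 shows that this is at most $J$ for $\sigma\le\sigma_0(y,K_{\min})$. Assume from now on that $\sigma\ge\sigma_0$.

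The quantity $f^2\Gamma(Q)$ is the probability that two $\mathcal N(0,\Sigma)$ vectors with cross-covariance $\Sigma Q$ both lie in $[-K,K]^y$. The entries of $\Sigma Q$ have modulus at most $1-\sigma^2$. Their derivatives in $a$ and $b$ have modulus at most $1$ and $2x$, respectively. By Plackett's identity, the derivative of the probability in one entry is bounded by the sum of the corresponding bivariate density at the four points $(\pm K,\pm K)$. Also $f\ge c$, by Šidák's inequality. Hence, wherever $\sigma^2\ge\sigma_0^2/2$,
$$\partial_a\Gamma\le C\varpi,\qquad\partial_b\Gamma\le Cx\varpi,\qquad\varpi=e^{-K^2/(2-\sigma_0^2/2)}.$$
Put $b'=\max(b,\sigma_0^2/2)$. By eq. (3), $\Gamma(a,b)-\Gamma(a,0)\le(b/b')^2(\Gamma(a,b')-\Gamma(a,0))$. Treating $a$ in the same way, we obtain
$$\Gamma(a,0)-1\le C\varpi a^2,\qquad\Gamma(a,b)-\Gamma(a,0)\le C\varpi xb^2.\tag{9}$$

*Large $K$.* Let $\bar p=\mathbb P(|\mathcal N(0,1)|>K)$. Then $\alpha_{UB}\le y\ln2/\bar p$ and $\varpi/\bar p\to0$. Thus $\alpha_{UB}\Psi\le o(1)(a^2+xb^2)$ uniformly in $x$, and Lemma 1 concludes.

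*$x\to1/2$.* We claim that the upper limit of $\alpha_{UB}\Psi(Q_n)/J(Q_n)$ is below $1$ whenever $x_n\to1/2$ and $0\ne Q_n\to Q\ne I$. The profiles converge in $L^2$. If $Q\ne0$, the energetic terms converge by Lemma 2(a). Fixing $h$ in eq. (2) shows that the entropic terms have lower limit at least $J(Q)$, so Lemma 5 applies. If $Q=0$, the claim follows from Lemma 2(c) and $\alpha_c\lambda_1^2<1$. Compactness concludes.

*$x\to0$.* Now $\sigma\ge\sigma_0$ forces $a\le1-\sigma_0^2/2$. Moreover $\alpha_{UB}\to\alpha_c$. Along the all-ones direction, the coordinate of $X$ tends in law to a uniform sign, and $g^B$ tends in $L^2$ to the $y=1$ profile in that direction. The preceding compactness argument, restricted to $b=0$, gives $\kappa>0$ such that
$$\alpha_{UB}\Psi(a,0)\le(1-2\kappa)J(a,0)$$
for all these $a$ and all small $x$. Since $\|g^B_{(a,b)}-g^B_{(a,0)}\|_2^2=\Gamma(a,b)-\Gamma(a,0)$, Lemma 2(a) and eq. (9) give
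$$\alpha_{UB}\Psi(a,b)\le(1-\kappa)J(a,0)+C_\kappa xb^2.$$
For small $x$ we have $\kappa\chi(x)\ge C_\kappa$. The right side is then at most $(1-\kappa)J(a,0)+\kappa J(0,b)\le J(a,b)$. ∎

*Remark.* Lemma 2(c) gives $\alpha_{\rm cond}\le\lambda_\parallel^{-2}$, so $\alpha_{UB}$ is not the threshold when $\alpha_{UB}\lambda_\parallel^2>1$. For $y=2$ we have $\lambda_\parallel=1-\mathbb E[U^2\mid |U|+|V|\le K]/(1-x)$. At $K=1$ and $x=0.1$, one-dimensional quadrature gives $f\approx0.561$ and $\lambda_\parallel\approx0.784$. Hence $\lambda_\parallel^{-2}\approx1.63$, while $\alpha_{UB}\approx1.76$. This indicates that the endpoint $x_c\simeq0.195$ of the tight region in ref. [1] is not correct as printed. These numerical values are used nowhere else.

### B. Onset of the overlap gap

Following refs. [9, 10], say that an overlap gap is present if, for some open interval in $(0,1/2)$, w.h.p. no $y$ solutions have all their normalized pairwise distances in that interval. Let $\alpha_{\rm OGP}(y,K)$ be the infimum of the densities at which this happens.

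**Corollary.** *If $K\ge K_1(y)$, then $\alpha_{\rm OGP}(y,K)=\inf_x\alpha_{UB}$. For all sufficiently small $K$,*
$$\alpha_{\rm OGP}(2,K)=\inf_{0<x\le1/2}\frac{H_2(x)+x\ln2}{-\ln\operatorname{erf}(K/\sqrt{2x})}.$$
*As $K\to0$, this is asymptotic to $2K^2\ln(1/K)/\max_{t>0}G(t)$, where $G(t)=-t^2\ln\operatorname{erf}(t/\sqrt2)$.*

*Proof.* By continuity, the union bounds behind $\alpha_{UB}$ and $\alpha_V$ extend to a small window of distances. This gives the upper bounds. For large $K$, Theorem 3 gives the lower bound.

For small $K$, Proposition 2 with $\theta=0$ yields pairs at every $x$, at all densities below $\min\{\alpha_V,c/L\}$. With $t=K/\sqrt x$ we have
$$\alpha_V=\frac{K^2\,S_V/x}{G(t)},\qquad \ln2\le S_V/x=2L+2\ln t+O(1).$$
Since $G(t)=o(1/L)$ for $t\le1/L$, the infimum of $\alpha_V$ has the stated asymptotics. In particular it lies below $c/L$. ∎

## V. Conclusions

A two-parameter inequality decides, for all $y$, $x$ and $K$, whether equidistant solutions are as numerous as their expectation predicts. It shows that the first moment bound is the threshold at small distances, near distance $1/2$, and at large margin. For close pairs at small margin, the number of admissible differences is the stronger constraint, and it determines the onset of the overlap gap.

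Where $\alpha_{\rm cond}<\alpha_{UB}$ and Theorem 2 does not apply, we have shown that multiplets disappear strictly before $\alpha_{UB}$, but we have not located the transition. The replica analysis of ref. [10] suggests that this requires replica symmetry breaking. Our constants depend on $y$, so the limit $y\to\infty$ at fixed $x$ is also not covered.

## References

[1] C. Baldassi, R. Della Vecchia, C. Lucibello, R. Zecchina, *Clustering of solutions in the symmetric binary perceptron*, arXiv:1911.06756.

[2] B. Aubin, W. Perkins, L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.

[3] W. Perkins, C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, STOC 2021.

[4] E. Abbe, S. Li, A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, arXiv:2102.13069.

[5] D. J. Altschuler, *Critical window of the symmetric perceptron*, arXiv:2205.02319.

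[6] A. Sah, M. Sawhney, *Distribution of the threshold for the symmetric perceptron*, arXiv:2301.10701.

[7] E. Abbe, S. Li, A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, arXiv:2111.03084.

[8] D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborová, *On the atypical solutions of the symmetric binary perceptron*, arXiv:2310.02850.

[9] D. Gamarnik, E. C. Kızıldağ, W. Perkins, C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, arXiv:2203.15667.

[10] E. M. Malatesta, G. Perrupato, *A quenched theory of multi-overlap gaps*, arXiv:2612.40596.

[11] OpenAI, *The free energy of the Ising random perceptron*, preprint (2026), github.com/openai/math.

[12] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. 333 (2018).

[13] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, arXiv:1708.03395.

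[14] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová, *The committee machine: computational to statistical gaps in learning a two-layers neural network*, NeurIPS 2018.

[15] J.-C. Mourrat, *Hamilton–Jacobi equations for finite-rank matrix inference*, arXiv:1904.05294; H.-B. Chen, J. Xia, *Hamilton–Jacobi equations for inference of matrix tensor products*, arXiv:2009.01678.

[16] J. Barbier, *Overlap matrix concentration in optimal Bayesian inference*, Inf. Inference 10 (2021); R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields 176 (2020).

[17] D. Achlioptas, Y. Peres, *The threshold for random $k$-SAT is $2^k\log2-O(k)$*, J. Amer. Math. Soc. 17 (2004).

[18] J. H. Kim, J. R. Roche, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. Syst. Sci. 56 (1998); S. Li, T. Schramm, K. Zhou, *Discrepancy algorithms for the binary perceptron*, arXiv:2408.00796.

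[19] R. G. Gallager, *A simple derivation of the coding theorem and some applications*, IEEE Trans. Inf. Theory 11 (1965).

[20] M. Payaró, D. P. Palomar, *Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels*, IEEE Trans. Inf. Theory 55 (2009).

[21] S. Lovett, R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. 44 (2015).

## Appendix A: Proof of Proposition 1

### 1. Side information

In the planted system, observe $m\le M$ patterns together with $\mathbf Y=\mathbf X^*h^{1/2}+\mathbf G$, where $\mathbf G$ is a standard Gaussian matrix. The likelihood ratio becomes
$$\Lambda(m,h)=\frac1{|\mathcal T|}\sum_{\mathbf X}e^{\operatorname{tr}(\mathbf Y^T\mathbf Xh^{1/2})-\frac N2\operatorname{tr}h}\prod_{\mu\le m}g(\mathbf X^T\xi^\mu).$$
Put $F_N(m,h)=N^{-1}\mathbb E^*\ln\Lambda(m,h)$. These definitions make sense for every matrix $h\succeq0$.

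The law of $\Lambda$ given $\mathbf X^*$ does not depend on $\mathbf X^*$. The Efron–Stein and Gaussian Poincaré inequalities therefore give
$$\operatorname{Var}^*\ln\Lambda(m,h)\le CN\tag{A1}$$
for bounded $h$.

Also, $F_N(0,h)\to\psi(h)$ locally uniformly. To see this, let $\Lambda'$ be the likelihood ratio for i.i.d. rows of law $\pi_N$. Then $N^{-1}\mathbb E^*\ln\Lambda'\to\psi(h)$. Gibbs' inequality gives $\mathbb E^*\ln\Lambda\ge\mathbb E^*\ln\Lambda'$, and the method of types gives $\Lambda\le(N+1)^{2^y}\Lambda'$.

Let $\langle\cdot\rangle$ denote the posterior average. Put $\mathbf m=\langle\mathbf X\rangle$, $R=\mathbf m^T\mathbf m/N$ and $\bar R(m,h)=\mathbb E^*R$. Let $\mathsf C$ be the $Ny\times Ny$ posterior covariance. We have $0\preceq R\preceq I$, and $\bar R$ commutes with permutations whenever $h$ does.

For $A\succeq0$, passing from $h$ to $h+tA$ amounts to observing in addition $t\mathbf X^*A^{1/2}$ plus a Brownian motion at time $t$. Along this process $\mathbf m_t$ is a martingale, and Itô's formula gives
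$$\ln\Lambda_t=\ln\Lambda_0+\frac N2\int_0^t\operatorname{tr}(AR_s)\,ds+\mathcal M_t,\tag{A2}$$
where $\mathcal M_t$ is a martingale with $\mathbb E^*\mathcal M_t^2\le Nt\operatorname{tr}A$. Thus $\nabla_hF_N=\bar R/2$, and $\bar R$ is nondecreasing in $h$. For $A=I$, Itô's formula also gives $\frac d{dt}\mathbb E^*\|\mathbf m_t\|_F^2=\mathbb E^*\|\mathsf C_t\|_F^2$.

### 2. Adding one pattern

With $\xi$ a fresh unplanted pattern,
$$\delta_N(m,h):=N\big[F_N(m+1,h)-F_N(m,h)\big]=\mathbb E^*\mathbb E_\xi\,\ell\big(\langle g(\mathbf X^T\xi)\rangle\big).$$
This is bounded, and nondecreasing in $h$ by Jensen's inequality. We claim that, uniformly in $m\le M$ and in bounded $h$,
$$\int_0^1\big|\delta_N(m,h+tI)-\Psi_g(\bar R(m,h+tI))\big|\,dt\to0.\tag{A3}$$

First, $\int_0^1\mathbb E^*\|\mathsf C\|_F^2\,dt\le yN$. For independent posterior samples $\mathbf X,\mathbf X'$, both $\mathbf X^T\mathbf X'/N$ and $\mathbf X^T\mathbf m/N$ are at mean square distance at most $C\|\mathsf C\|_F/N$ from $R$.

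Extend $\Gamma_g$ to all contractions as $\mathbb E\,g(Z)g(\tilde Z)$, where $Z,\tilde Z\sim\gamma$ are jointly Gaussian with the given cross-covariance. This extension is uniformly continuous. With $\hat g(u)=\mathbb E\,g(u+(I-R)^{1/2}Z')$,
$$\mathbb E_\xi\big(\langle g(\mathbf X^T\xi)\rangle-\hat g(\mathbf m^T\xi)\big)^2=\big\langle\Gamma_g(\mathbf X^T\mathbf X'/N)\big\rangle-2\big\langle\Gamma_g(\mathbf X^T\mathbf m/N)\big\rangle+\Gamma_g(R).$$
The right side vanishes on average. Since $\mathbb E_\xi\ell(\hat g(\mathbf m^T\xi))=\Psi_g(R)$, we may replace $\delta_N$ by $\mathbb E^*\Psi_g(R)$ in eq. (A3). Here $\Psi_g$ is defined, and uniformly continuous, on all matrices between $0$ and $I$.

Second, $R$ concentrates. Put $\tau=N^{-1/4}$ and
$$e(t)=\operatorname{tr}\bar R(m,h+(t+\tau)I)-\operatorname{tr}\bar R(m,h+tI),$$
so that $\int_0^1e\le y\tau$. Run eq. (A2) from $h+tI$ for time $\tau$, with $0\preceq A\preceq I$. The martingale property and monotonicity give $\mathbb E^*\|\mathbf m_s-\mathbf m_0\|_F^2\le Ne(t)$, hence $\mathbb E^*\|R_s-R_0\|\le C\sqrt{e(t)}$. Eqs. (A1) and (A2) now yield
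$$\mathbb E^*|\operatorname{tr}A(R-\bar R)|\le C\sqrt{e(t)}+C/(\tau\sqrt N).$$
Finitely many such $A$ span the symmetric matrices. Integrating in $t$ proves eq. (A3).

### 3. Part (i)

We compare $F_N$ with
$$\bar F(s,h)=(1-s/\alpha_0)\,\psi\Big(\frac h{1-s/\alpha_0}\Big).$$
If $Q^\circ=2\nabla_h\bar F$, then $Q^\circ\in[0,1]^2$. Convexity of $\psi$ gives $\partial_s\bar F=J(Q^\circ)/\alpha_0\ge\Psi_g(Q^\circ)$.

Fix $\epsilon>0$ and a small $\eta>0$. Maximize
$$F_N(m,h)-\bar F(m/N,h)-\epsilon m/N-\eta\operatorname{tr}h$$
over $0\le m\le M$ and $h\in[0,\infty)^2$. Both $F_N$ and $\bar F$ equal $\frac12\operatorname{tr}h+O(1)$. So there is a maximizer $(m,h)$, and $\operatorname{tr}h\le C/\eta$.

Suppose that $m\ge1$. Comparison with $(m-1,h)$ gives
$$\delta_N(m-1,h)\ge\Psi_g(Q^\circ)+\epsilon-o(1).\tag{A4}$$
Let $A\in\{\Pi,I-\Pi\}$ and $0\le t\le\eta^2$. Monotonicity of $\bar R$ and of $F_N$, followed by maximality, gives
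$$\begin{aligned}\tfrac\eta2\operatorname{tr}A\bar R(m-1,h+tI)&\le F_N(m,h+tI+\eta A)-F_N(m,h)+C/N\\&\le\tfrac\eta2\operatorname{tr}AQ^\circ+C\eta^2+C/N.\end{aligned}$$
Here $C$ does not depend on $\eta$, because $\psi$ has bounded Hessian. Hence $\bar R(m-1,h+tI)\preceq Q^\circ+C\eta I$ for large $N$.

Average eq. (A3) over $t\in[0,\eta^2]$. Using the monotonicity of $\delta_N$, and the monotonicity and continuity of $\Psi_g$, we get for small $\eta$
$$\delta_N(m-1,h)\le\Psi_g(Q^\circ)+\epsilon/2+o(1).$$
This contradicts eq. (A4). So $m=0$ for large $N$, and the maximum is $o(1)$. Therefore $F_N(M,0)\le\epsilon\alpha+o(1)$, with $\epsilon$ arbitrary.

### 4. Part (ii)

The function $\Psi_0$ is a supremum of affine minorants $c_0+\frac12\operatorname{tr}rQ$ with $r\in[0,\infty)^2$. Fix one, and put $h_m=(M-m)r/N+tI$. Then
$$N\big[F_N(m+1,h_{m+1})-F_N(m,h_m)\big]\ge\delta_N(m,h_{m+1})-\tfrac12\operatorname{tr}r\bar R(m,h_m).$$
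Average over $t\in[0,\eta]$. Since $h_m\preceq h_{m+1}+(\|r\|/N)I$, replacing $h_m$ by $h_{m+1}$ in the last term costs $O(1/(N\eta))$. By eq. (A3), the average is at least $c_0-o(1)$.

Now sum over $m$, and let $N\to\infty$ and then $\eta\to0$. Since $F_N$ is uniformly Lipschitz in $h$, for every $Q$ we obtain
$$\liminf F_N\ge\alpha c_0+\psi(\alpha r)\ge\alpha\big(c_0+\tfrac12\operatorname{tr}rQ\big)-J(Q).\qquad∎$$

## Appendix B: Derivation of the lower bound

### 1. Correcting approximate multiplets

**Lemma 6.** *Fix $0<K'<K$. For every small $\epsilon>0$ there is $\eta>0$ such that w.h.p. the following holds, with $N_0=\lfloor(1-\epsilon)N\rfloor$. Let $\mathbf W$ be any sign matrix on the first $N_0$ coordinates, of type $\pi_{N_0}$, whose fields on these coordinates satisfy*
$$\sum_\mu\operatorname{dist}\big(\mathbf W^T\xi^\mu,[-K',K']^y\big)^2\le\eta N.\tag{B1}$$
*Then $\mathbf W$ extends to a tuple counted by $\mathcal Z_y$.*

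*Proof.* Put $\delta=(K-K')/3$. Split the remaining coordinates into a first block of size $n=\lfloor\epsilon^2N\rfloor$ and a second block.

*Rounding.* We use the theorem of Lovett and Meka [21] in the following form. Let $v_j\in\mathbb R^k$, $t\in[-1,1]^k$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le k/16$. Then some $t'\in[-1,1]^k$ has at least $k/2$ coordinates in $\{\pm1\}$ and satisfies $|v_j\cdot(t'-t)|\le c_j\|v_j\|_2$ for all $j$. The small tolerance in their statement is removed by compactness.

By a union bound, w.h.p. the restriction of any pattern to any $k$ coordinates has squared norm at most $C(k/N)\ln(eN/k)$. Take any $yM$ vectors obtained by changing signs of entries of the patterns. One application of the theorem to $k$ fractional coordinates changes each scalar product by at most $C\sqrt{k/N}\ln(eN/k)$. By iteration, any fractional vector on at most $2\epsilon N$ coordinates can be rounded to signs with error $O(\sqrt\epsilon\ln(1/\epsilon))\le\delta$.

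*The fields.* For one column of $\mathbf W$, let $e\in\mathbb R^M$ be the signed excess of its fields over $[-K',K']$, so that $\|e\|_2^2\le\eta N$. Let $\Xi$ be the $M\times n$ pattern matrix of the first block. We seek $t\in[-1,1]^n$ with $\|\Xi t+e\|_\infty\le\delta$. If none exists, separation of convex sets gives a unit vector $u$ with
$$\|\Xi^Tu\|_1+\delta\|u\|_1<\sqrt{\eta N}.\tag{B2}$$

Let $\mathcal U$ be the set of unit vectors with $\|u\|_1\le\sqrt{\eta N}/\delta$. Truncating a Gaussian vector at a level $\tau$ bounds the Gaussian width $w$ of $\mathcal U$ by $\tau\sqrt{\eta N}/\delta+Ce^{-\tau^2/4}\sqrt M$. Thus $w=o_\eta(1)\sqrt N$. Symmetrization and contraction give
$$\mathbb E\inf_{u\in\mathcal U}\|\Xi^Tu\|_1\ge n\sqrt{2/(\pi N)}-2w\sqrt{n/N}.$$
For small $\eta$, Gaussian concentration shows that w.h.p. the infimum exceeds $\epsilon^2\sqrt N/2>\sqrt{\eta N}$. This excludes eq. (B2) for all $e$ at once. We round $t$, separately for each column. All fields then lie in $[-K'-2\delta,K'+2\delta]$.

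*The distances.* Fill the second block with rows of type $\pi+O(1/N)$. Each distance is then $d_N+O(\epsilon^2N)$. A row contributes the cut vector of its set of positive entries to the vector of distances. For $y\ge3$, the combination
$$\operatorname{cut}\{j\}+\operatorname{cut}\{k\}-\operatorname{cut}\{j,k\}$$
is twice the unit vector of the pair $\{j,k\}$. Since $d_N$ is even, the required correction lies in the lattice generated by the cuts. For $y=2$ this is immediate.

The correction is therefore an integer combination of cuts with coefficients $O(\epsilon^2N)$. Every possible row occurs at least $c\epsilon N$ times in the second block, so we can change the multiplicities by these amounts. Constant rows, whose cut is zero, absorb the change in the total.

Finally, multiply each row of the second block by a sign, obtained by rounding $t=0$. This preserves the distances, and it makes the contribution of the block to each of the $yM$ fields at most $\delta$. ∎

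### 2. Proof of the Lower Bound

Taking $Q=I$ gives $\alpha_0D(g)\le S$, which proves the positivity claim. Fix $\alpha<\alpha_1<\alpha_0$.

Let $g^{(n)}$ be the normalized restriction of $g$ to $\{g\le n\}\cap(1-1/n)B$, and let $t_n\to0$ be the mass removed. Superadditivity of $t\ln t$ gives
$$(1-t_n)\Psi_{g^{(n)}}\le\Psi_g+H_2(t_n).$$
For $\|Q\|\le1/2$, the Hermite expansion and the boundedness of the Mehler kernel on $B\times B$ give
$$\|(g-g^{(n)})_Q\|_2^2\le4\|Q\|^2\,\|(g-g^{(n)})_{I/2}\|_2^2\le C\|Q\|^2\,\|g-g^{(n)}\|_1^2.$$
We also have $J\ge c\|Q\|^2$ at fixed $x$. These estimates and Lemma 2(a) show that, for large $n$, $\alpha_1\Psi_{g^{(n)}}\le J$ and $D(g^{(n)})\le D(g)+o_n(1)$.

Put $K'=(1-1/n)K$. Choose a small $\epsilon$ with $\alpha/(1-\epsilon)<\alpha_1$, and take $\eta$ from Lemma 6. Set $\tilde g=(1-\eta')g^{(n)}+\eta'$, with $\eta'$ sufficiently small compared to $\eta$. By convexity, $\Psi_{\tilde g}\le\Psi_{g^{(n)}}$. Build $\Lambda$ from $\tilde g$ on the first $N_0$ coordinates, with the patterns rescaled to variance $1/N_0$.

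By Proposition 1(i) and eq. (A1), $N^{-1}\ln\Lambda\to0$ in $\mathbb P^*$-probability. Changing measure gives $\mathbb P(\Lambda\ge e^{-\tau N})\ge\frac12e^{-\tau N}$ for every $\tau>0$ and large $N$. McDiarmid's inequality for $\ln\Lambda$ then shows that $\Lambda\ge e^{-o(N)}$ w.h.p. under $\mathbb P$.

Call a matrix *good* if it satisfies eq. (B1) and its weight $\prod_\mu\tilde g$ is at most $e^{M(D(\tilde g)+\epsilon)}$. Undoing the rescaling only shrinks the fields, so it cannot spoil eq. (B1). For the planted matrix, the terms in eq. (B1) are independent and subexponential, with mean at most $y\eta'+o(1)$. Its log-weights are independent and bounded, with mean $D(\tilde g)$. It is therefore good with probability at least $1-e^{-cN}$.

Equivalently, the other matrices contribute at most $e^{-cN}$ to $\mathbb E\Lambda$. So w.h.p. there are at least
$$\exp\big(N_0S-M(D(\tilde g)+\epsilon)-o(N)\big)$$
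good matrices. Lemma 6 extends them to distinct tuples. Letting $\epsilon\to0$ and then $n\to\infty$ concludes. ∎

## Appendix C: Proofs of Lemmas 1–3

### 1. Proof of Lemma 1

Jensen's inequality gives $\psi(h)\le\ln\mathbb E\exp(X^ThX')$, where $X'$ is an independent copy of $X$. The variable $X^T\Pi X'$ is symmetric and bounded by $y$. Hence $\psi(t,0)\le y^2t^2/2$, which gives the first bound.

For $h=(0,2xt/y)$, the variable $X^ThX'$ is symmetric and bounded by $t$. It vanishes unless both rows are nonconstant, an event of probability at most $y^2x^2$. This gives the second bound. Taking $t=bT$ and using $\cosh(bT)-1\le b^2(\cosh T-1)$, we may set
$$\chi(x)=\sup_{T\ge0}\{T/2-y^2x(\cosh T-1)\}.$$

For the third bound, take $h=t\Sigma$ in eq. (2), so that $Y_h=\sqrt t\,\omega+Z$. Each sign is decoded with error probability at most $e^{-t/2}$. Fano's inequality gives $S-J\le2ye^{-t/4}+yt\sigma^2/2$, and we choose $t=8\ln(1/\sigma)$.

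For $y=2$, the same argument applies to the two ternary variables $(\omega_1\pm\omega_2)/2$. Take $h=(t(1-x),0)$ or $h=(0,tx)$, for which the error probability is at most $e^{-t/8}$. With $\sigma_U,\sigma_V$ as in Lemma 4, we get
$$S_U-J(a,0)\le C\sigma_U^2\ln(e/\sigma_U),\qquad S_V-J(0,b)\le C\sigma_V^2\ln(e/\sigma_V).\tag{C1}$$

### 2. Proof of Lemma 2

(a) For $0<\eta<1$, the function $\sqrt\ell$ is Lipschitz on $[\eta,\infty)$, and $\ell(t\vee\eta)\le\ell(t)\le\ell(t\vee\eta)/\ell(\eta)$. Hence
$$\ell(t')\le\ell(\eta)^{-1}\big(\sqrt{\ell(t)}+C_\eta|t'-t|\big)^2.$$
Since $\ell(\eta)\to1$ as $\eta\to0$, the inequality follows. Continuity follows by approximating $g$ in $L^2$ by bounded continuous functions.

(b) Fix a symmetric matrix $A$, and consider $Q+tA$ strictly between $0$ and $I$. Put $\hat g(t,u)=\mathbb E\,g^B(u+(I-Q-tA)^{1/2}Z')$ and $\mathcal L=\partial_t+\frac12\operatorname{tr}A\nabla^2$. Differentiating an expectation over $u\sim\mathcal N(0,Q+tA)$ applies $\mathcal L$ to the integrand. With $\mathsf H=\nabla^2\ln\hat g$, direct computation gives
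$$\mathcal L\hat g=0,\qquad\mathcal L\,\ell(\hat g)=\frac{\nabla\hat g^TA\nabla\hat g}{2\hat g},\qquad\mathcal L^2\ell(\hat g)=\tfrac12\hat g\operatorname{tr}(A\mathsf HA\mathsf H).$$
The differentiations are justified because $B$ is compact, so the derivatives of $\ln\hat g$ grow at most polynomially. Since $B$ is convex, Prékopa's theorem gives $\mathsf H\preceq0$. The last trace is therefore nonnegative.

(c) The Hermite expansion of $g_Q-1$ consists of a quadratic term of variance $\frac12(\lambda_\parallel^2a^2+(y-1)\lambda_\perp^2b^2)$ and a remainder of norm at most $\|Q\|^2\|g\|_2$. The first expansion follows from $|\ell(1+t)-t^2/2|\le Ct^2\min(1,|t|)$.

The Hessian formula gives $\psi(h)=\frac14\operatorname{tr}h^2+o(\|h\|^2)$, uniformly while $X$ stays bounded. Convex duality gives the second expansion. When $b=0$, only $h=(t,0)$ matters in eq. (2). That channel involves only $\Pi X$, which is bounded by $\sqrt y$ for all $x$.

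### 3. Proof of Lemma 3

Let $\hat Z=Q^{1/2}Z^*+(I-Q)^{1/2}Z$ and $\nu=\mathcal N(Q^{1/2}\hat Z,I-Q)$. Given $\hat Z$, the law of $Z^*$ is $g\nu/g_Q(\hat Z)$, and $\tilde Z$ may be sampled from $\nu$. The difference $D(g)-\Psi_g(Q)$ is the mean relative entropy of the former law with respect to $\nu$. As that law is supported in $B$, the difference is at least $\mathbb E[-\ln\nu(B)]\ge\Delta$.

Given $Z^*$, each coordinate of $\Sigma^{1/2}\tilde Z$ has variance at least $\sigma^2$. Thus $\mathbb P(\tilde Z\in B)\le K/\sigma$.

For the last claim, assume $K_{\min}\le1$. Let $z,\tilde z\sim\mathcal N(0,\Sigma)$ have cross-covariance $\Sigma Q$, and set
$$E(Q)=\mathbb P\big(\|z\|_\infty\le K<\|\tilde z\|_\infty\big)=f-f^2\Gamma(Q).$$
We have $\Delta\ge E/f$ and $fD(g^B)\le1-f\le y\bar p$, where $\bar p=\mathbb P(|z_1|>K)$. So it suffices to show that $E\ge c\sigma\bar p$. We will prove
$$E\ge c\sigma e^{-K^2/2}\ge cK\sigma\bar p\qquad\text{for }\sigma\le c_1/K,$$
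with $c_1=c_1(y,K_{\min})$ small. Larger values of $\sigma$ then follow, because $E$ is nonincreasing in $Q$.

The vectors $s=(z+\tilde z)/2$ and $t=(\tilde z-z)/2$ are independent. With $\tau=\min(\sigma,\sqrt x)$, we have $\operatorname{Var}t_1=\sigma^2/2$ and $\operatorname{Var}(t_j-t_1)\le2\tau^2$. For a large constant $C_0(y)$, the following three events are independent and have the indicated probabilities.

- The event that $\sigma\le t_1\le2\sigma$ and $|t_j-t_1|\le C_0\tau$ for all $j$ has probability at least $c$.
- The event $K-\sigma<s_1\le K$ has probability at least $c\sigma e^{-K^2/2}$, because $\operatorname{Var}s_1=1-\sigma^2/2$ and $K\sigma\le1$.
- For $j\ge2$, regress $s_j=rs_1+e_j$, where $-\sigma^2\le r\le1$. The covariance of $(e_j)$ is at least $xI$, and its diagonal is at most $4x$. Hence, with probability at least $c$, all $e_j$ lie in $[-C_0\tau-K_{\min}\sqrt x/4,\,-C_0\tau]$.

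On their intersection, $\tilde z_1>K$. For small $c_1$, every $z_j=s_j-t_j$ lies in $[-K,K]$. ∎

## Appendix D: Proof of eq. (8)

Write $\Psi_V(b)=\Psi^\theta(0,b)$, and recall that $\sigma_V^2=x(1-b)$.

### 1. The case $\theta=0$ and $x\le x_1$

Here $\Psi_V$ is the function $\Psi_1$ at margin $K/\sqrt x$. Put $r(b)=\Psi_V(b)/D_V$. We show that $r(b)\le J(0,b)/S_V$.

The function $r$ is convex, and with absolute constants
$$r(b)\le1-c\sqrt{1-b},\qquad r(b)\le C_1b^2.$$
The first bound follows from Lemmas 3 and 4. For margins at most $1$, the second follows from eq. (7) when $b\le1/2$, and is trivial when $b>1/2$. For larger margins it follows from $\Psi_1(b)\le b^2(1/f_1-1)\le -Cb^2\ln f_1$. Fix a small absolute constant $\delta\le1/(4C_1)$.

*If $b\ge1-\delta$.* Eq. (C1) and $x\ln(e/x)\le CS_V$ give
$$J(0,b)/S_V\ge1-C(1-b)\ln\frac e{1-b}\ge r(b).$$

*If $b\le\delta$.* Use Lemma 1 with $t=(b/\delta)\ln(1/x)$. Since $S_V\sim x\ln(1/x)$, for small $x$ we get
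$$J(0,b)\ge\frac{xb^2}\delta\Big(\frac12\ln\frac1x-\frac4\delta\Big)\ge\frac{b^2S_V}{4\delta}\ge r(b)S_V.$$

*If $\delta\le b\le1-\delta$.* Convexity, $r(1)=1$ and $r(\delta)\le\delta/4$ give $r(b)\le b-\frac34\delta^2$. In eq. (2), take $h=(0,tx)$ with $\sqrt t=\tau+\sqrt\tau$ and $\tau=\sqrt{2\ln(1/x)}$. Thresholding at $\pm\tau$ recovers $(\omega_1-\omega_2)/2$ with error probability $o(x)$ as $x\to0$. By Fano's inequality, its conditional entropy is $o(S_V)$. Therefore
$$J(0,b)\ge S_V-o(S_V)-\tfrac12tx(1-b)=(b-o(1))S_V,$$
which suffices when $x_1$ is small.

### 2. The case $x\ge x_1$

Constants may now depend on $x_1$, and $D_V=L+O(1)$. Fix a small $\sigma_1>0$. If $\sigma_V\ge\sigma_1$, eq. (7) and Lemma 1 give $\alpha_\theta\Psi_V(b)\le Cb^2/L\le J(0,b)$ for small $K$. If $\sigma_V\le\sigma_1$, then by eq. (C1) it suffices to prove, for a given constant $C$, that
$$D_V-\Psi_V(b)\ge CL\sigma_V^2\ln(e/\sigma_V).\tag{D1}$$

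Suppose that $\sigma_V\ge\sqrt K$. The first part of Lemma 3, applied to $V$ alone, bounds the left side below by $\ln(\sigma_V/K)\ge L/2$. This proves eq. (D1) if $\sigma_1$ is small.

Suppose next that $\epsilon:=\sigma_V/K\le1$. Let $\varphi(v)=p(v)^\theta\mathbf 1(|v|<K)/\zeta(\theta)$. Draw $V$ from the tilted law, and let $\tilde V$ be $bV$ plus an independent $\mathcal N(0,(1-b^2)x)$ variable. Since $\ell(t)\ge(\sqrt t-1)^2$, the entropy of a nonnegative function dominates the variance of its square root. Applying this under the conditional law $\nu$ of Appendix C.3 gives
$$D_V-\Psi_V(b)\ge\tfrac12\mathbb E\Big(1-\sqrt{\varphi(\tilde V)/\varphi(V)}\Big)^2.$$

The variable $t=1-|V|/K$ has density at least $ct^\theta$ on $(0,1)$. Given $V$, with probability at least $c$ we have $|\tilde V|\ge|V|+\sigma_V$. The ratio under the root is then zero if $t\le\epsilon$, and at most $(1-c\epsilon/t)^\theta$ otherwise. Uniformly in $\theta\in[0,1]$, we obtain
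$$D_V-\Psi_V(b)\ge c\epsilon^{1+\theta}+c\theta^2\epsilon^2\ln(1/\epsilon)\ge c'\epsilon^2\ln(e/\epsilon).$$
The right side of eq. (D1) is at most $2CK^2L^2\epsilon^2\ln(e/\epsilon)$, so the inequality holds for small $K$.

Finally, suppose that $K\le\sigma_V\le\sqrt K$. By monotonicity and the case $\epsilon=1$, the left side of eq. (D1) is at least $c'$. The right side is $O(KL^2)$. ∎

## Appendix E: Proof of Lemma 5

We use one published fact about single solutions. It is due to Abbe, Li and Sly [4], and is stated at the critical density in [5, Lemma 3.11]. Let
$$F(\beta)=H_2(\beta)+\alpha_c\ln\mathbb P(|z|\le K,\ |\tilde z|\le K),$$
where $z,\tilde z$ are standard Gaussians of correlation $1-2\beta$. Then $F''(1/2)<0$, and $F$ is decreasing near $0$. Moreover, for some $c>0$ and all $0\le\beta_1\le\beta_2\le1/2$,
$$\max_{[\beta_1,\beta_2]}F\le\max\{F(\beta_1),F(\beta_2),F(1/2)-c\}.$$

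Since $F(0)=F(1/2)$, it follows that $F<F(1/2)$ on $(0,1/2)$. Put $\mathcal J(q)=\ln2-H_2((1-q)/2)$. In our notation, these facts say that $\alpha_c\lambda_1^2<1$ and that $\alpha_c\ln\Gamma_1(q)<\mathcal J(q)$ for $0<q<1$. Near $q=1$, Lemma 3 applies to $\ln\Gamma_1=D(g^B)-\Delta$. Altogether,
$$\alpha_c\ln\Gamma_1(q)\le\big(1-c\sqrt{1-q}\big)\mathcal J(q)\qquad(0\le q\le1).\tag{E1}$$

We transfer this strict inequality to $\Psi$ by smoothing the profile. Let $\rho=1-\epsilon^2$, $\alpha'=\alpha_c/(1-c\epsilon)$ and $g=(1-\eta)g^B_{\rho I}+\eta$. Then
$$\Psi(\rho Q)-o_\eta(1)\le\Psi_g(Q)\le\Psi(\rho Q).$$
We claim that
$$\alpha'\Psi(\rho Q)\le J(Q)\quad\text{for all }Q.\tag{E2}$$

For $y=1$, eq. (E1) gives $\alpha'\ln\Gamma_g(q)\le\alpha'\ln\Gamma_1(\rho q)\le\mathcal J(q)$. Two uniform elements of $\mathcal T$ have overlap $q$ with probability at most $e^{-N\mathcal J(q)+o(N)}$. At density $\alpha'$ we therefore have $F_N\le N^{-1}\ln\mathbb E\Lambda^2\to0$. Proposition 1(ii), followed by $\eta\to0$, proves eq. (E2).

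For $y\ge2$ and $x=1/2$, let $N$ run through the multiples of $2^y$, and take $\pi_N$ uniform. The planted system is then also invariant under flipping any single replica. Hence $\bar R$ is a multiple of $I$ whenever $h$ is. The argument of Appendix A.3 can thus be run with $h$ restricted to multiples of $I$, and with $A=I$. It then needs its hypothesis only at $Q=aI$. There $\Psi(\rho Q)=y\Psi_1(\rho a)$ and $J(Q)=yJ_1(a)$, so the hypothesis holds by the case $y=1$. We conclude that $F_N\to0$ at all densities below $\alpha'$. Proposition 1(ii) now gives eq. (E2) for every $Q=(a,b)$.

It remains to show that $\Psi(Q)-\Psi(\rho Q)=o(\epsilon)$ for $Q\ne I$. Every coordinate of $(I-Q)^{1/2}Z'$ has variance $\sigma^2>0$, so $g^B_Q$ is Lipschitz. Given $Z$, let $\mu$ and $s\le C\epsilon$ be the mean and standard deviation of $T=g^B_Q(\sqrt\rho\,Z+\epsilon Z')$. The conditional entropy of $T$ satisfies
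$$\mathbb E[T\ln(T/\mu)\mid Z]\le(\mu+s)\,\mathbb E\Big[\ell\Big(\frac T{\mu+s}\Big)\,\Big|\,Z\Big]\le\frac{2s^2}{\mu+s},$$
and its mean is $\Psi(Q)-\Psi(\rho Q)$.

After division by $\epsilon$, the last bound stays bounded. It tends to zero where $g^B_Q(Z)>0$. It also tends to zero outside the closure of that set, where $s=o(\epsilon)$. The set is convex by log-concavity, so its boundary is negligible, and dominated convergence applies. For $Q\ne0,I$ and small $\epsilon$, eq. (E2) finally gives
$$\alpha_c\Psi(Q)\le(1-c\epsilon)J(Q)+o(\epsilon)<J(Q).\qquad∎$$
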